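# Can Choosing Undo Considering? The Hardness of Assortment Optimization Under Every Choice Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage choice model, a customer draws a consideration set and then applies a choice mechanism to the offered products in it. Akchen and Mitrofanov (2023) showed that assortment optimization is hard to approximate when the mechanism is uniform, and suggested that such hardness should extend to all models with unrestricted consideration. We prove this, and we determine how much the second stage can matter. Fix any mechanism, rational or not, under which a lone available option is bought with probability bounded away from zero. With consideration sets of size at most $d$, the assortment problem is NP-hard under randomized reductions to approximate within $\Omega(d/\log^2 d)$, so a random assortment is nearly the best efficient algorithm. With $n$ products and no size bound, it is hard within $n^{1/3-\epsilon}$ for every mechanism and within $n^{1/2-\epsilon}$ for every regular one. Both exponents are optimal. Finally, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the threshold for approximating the optimal revenue under each regular mechanism equals, up to a factor $n^\epsilon$, the worst-case gain from observing the customer's consideration set.

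## 1. Introduction

Shoppers rarely compare everything on sale. They keep a short list of candidates and decide among those (Hauser and Wernerfelt 1990). A demand model that reflects this has two parts: a distribution over consideration sets, and a mechanism that selects among the considered products on offer. The modeler has wide freedom in the second part. It may be a ranking, a logit model, a Markov chain, a decision forest, or a neural network.

A retailer who uses such a model to plan an assortment needs to know which part makes planning difficult. Akchen and Mitrofanov (2023) approached this question by making the second stage uniformly random. They proved that the assortment problem remains NP-hard to approximate within $O(n^{1/2-\epsilon})$, and inferred that any model with unrestricted consideration is probably intractable.

That inference needs a proof, because the simplest mechanism need not be the easiest. A richer mechanism gives the seller more control. She may find assortments in which customers tend to prefer the profitable products. If choices depend on context, she may also add decoys that steer customers toward them. We show that both effects are real, and we find their limits. Our contributions are as follows.

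- *With small consideration sets, the mechanism hardly matters.* For every mechanism, offering each product with probability $1/d$ is an $O(d)$-approximation. For every mechanism, this cannot be improved by more than $O(\log^2 d)$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1).

- *With large consideration sets, every mechanism is polynomially hard.* The problem is hard within $n^{1/3-\epsilon}$ for every mechanism. It is hard within $n^{1/2-\epsilon}$ for every regular mechanism, a class that contains the random utility models (Theorem 2). The reductions in Theorems 1 and 2 never inspect the mechanism.

- *Both exponents are optimal.* A mixture of two rankings admits a $4\sqrt n$-approximation, and a suitable context-dependent mechanism admits an $n^{1/3+o(1)}$-approximation (Theorem 3).

- *Each regular mechanism has an explicit threshold.* Let $\gamma_n$ be the largest ratio between the revenue from selling each customer the most profitable product he considers and the revenue of the best common assortment. The optimal revenue can be estimated within $\gamma_n$, and it is hard to estimate within $\gamma_n n^{-\epsilon}$ (Theorem 4). Every exponent between $1/2$ and $1$ occurs.

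### 1.1. Related Literature on Consideration Sets and Approximability

Aouad et al. (2018) proved $n^{1-\epsilon}$-hardness for the ranking-based model. This persists under a single common ranking, although structured families of consideration sets are tractable (Aouad et al. 2021; see also Akchen et al. 2026). For preference lists of length $d$, Aouad et al. (2018) and Feldman et al. (2019) give $O(d)$-approximations. Exact optimization is NP-hard for $d=2$, both for rankings (Feldman et al. 2019) and for the uniform mechanism (Akchen and Mitrofanov 2023). These hardness proofs either design the second stage or use its formula. We know of no earlier hardness result for an arbitrary prescribed mechanism.

On the positive side, Berbeglia and Joret (2020) give guarantees for all regular models in terms of the spread of revenues. Our ratio $\gamma_n$ is a version of the clairvoyant benchmark of Gallego and Berbeglia (2021).

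We borrow several techniques. Geometrically separated revenues come from Aouad et al. (2018). Lemma 3 is a sample compression argument in the style of Littlestone and Warmuth (1986). The test in Theorem 1 follows Dinur et al. (2009), with biased bits as in Austrin et al. (2011), and uses a random-scale argument like that of Drucker (2013). Theorem 3 removes shared randomness by the method of Newman (1991). Theorem 4 uses randomized graph products (Berman and Schnitger 1992), and resembles Raghavendra (2008) in turning a gap instance into a hardness result.

## 2. Model Description

### 2.1. Two-Stage Models

Let $N=[n]=\{1,\dots,n\}$ be the set of products. We write $A+i$ for $A\cup\{i\}$ and $x^+$ for $\max(x,0)$. Fix a constant $a\in(0,1]$.

**Definition 1.** A *choice mechanism* $\sigma$ specifies, for each $n$ and each $A\subseteq N$, purchase probabilities $\sigma_i(A)\ge0$ such that $\sigma_i(A)=0$ for $i\notin A$,
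$$\sum_{i\in A}\sigma_i(A)\le1,\qquad\text{and}\qquad\sigma_i(\{i\})\ge a .$$
It is *regular* if $\sigma_i(A)\ge\sigma_i(B)$ whenever $i\in A\subseteq B$.

Some condition like $\sigma_i(\{i\})\ge a$ is necessary. If $\sigma_i(A)=1/n$ for all $i\in A$, products do not compete and offering everything is optimal. We assume nothing else, not even that $\sigma$ is computable. The model of Akchen and Mitrofanov (2023) is the case $\sigma_i(A)=1/|A|$.

### 2.2. The Assortment Problem

The mechanism is fixed in advance. An instance of $\mathrm{AO}(\sigma)$ consists of an explicitly listed distribution $\lambda$ over consideration sets and unit revenues $r_i>0$. The revenues are the seller's margins and do not enter $\sigma$. Define
$$\mathrm{Rev}(S)=\sum_C\lambda_C\sum_i r_i\,\sigma_i(C\cap S),\qquad \mathrm{OPT}=\max_{S\subseteq N}\mathrm{Rev}(S).$$
Order the products by revenue, breaking ties arbitrarily, and call the highest member of $C$ its *top product*. Put
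$$U=\sum_{C\ne\emptyset}\lambda_C\max_{i\in C}r_i,\qquad \gamma_n=\sup_{\lambda,r}\frac{U}{\mathrm{OPT}},$$
where the supremum is over instances with $n$ products and $U>0$. A seller who observes $C$ can earn between $aU$ and $U$. The best single product earns at least $aU/n$, so $1\le\gamma_n\le n/a$.

**Definition 2.** $\mathrm{AO}(\sigma)$ is *hard within* $\rho$ if a randomized polynomial-time reduction maps each input of an NP-complete problem to an instance and a number $V$ such that, with probability at least $2/3$, we have $\mathrm{OPT}\ge V$ on yes inputs and $\mathrm{OPT}<V/\rho$ on no inputs.

In that case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm estimates $\mathrm{OPT}$ within a factor $\rho$. If $\sigma$ can be evaluated in polynomial time, none finds a $\rho$-approximate assortment either.

## 3. Hardness Under Every Choice Mechanism

### 3.1. Three Lemmas

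The first lemma lets us count only sales of a designated product to each customer. Give each product an integer *level* $t_i\ge0$. A *type* is a triple $(i,C,u)$ with weight $u>0$, whose *target* $i\in C$ has a higher level than every other member of $C$. For a list of types with total weight $\bar u$, let
$$W(S)=\sum_{(i,C,u)}u\,\sigma_i(C\cap S).$$

**Lemma 1.** *For $M>1$, set $r_i=M^{t_i}$ and give each type probability $u/(Zr_i)$, where $Z$ is the normalizing constant. Then $ZU=\bar u$, and for all $S$,*
$$W(S)\le Z\cdot\mathrm{Rev}(S)\le W(S)+\bar u/M .$$

*Proof.* Each target is the top product of its type, so $ZU=\bar u$. Sales of targets contribute $W(S)$ to $Z\cdot\mathrm{Rev}(S)$. Any other sale to a type earns at most $r_i/M$. $\square$

The next lemma is our only constraint on the mechanism: it cannot favor every member of a random sample.

**Lemma 2.** *Suppose $\psi_i(A)\ge0$ and $\sum_{i\in A}\psi_i(A)\le\kappa$ for all $A$. If $B$ contains each product $i$ independently with probability $q_i$, then $\sum_i q_i\,\mathbb E\,\psi_i(B+i)\le\kappa$.*

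*Proof.* The set $B+i$ is independent of the event $i\in B$. Hence the sum equals $\mathbb E\sum_{i\in B}\psi_i(B)$. $\square$

Our reductions give the products random labels. The seller chooses $S$ after seeing the labels, and the mechanism may exploit whatever $S$ reveals about them. However, a customer sees only a sample of $S$. The third lemma bounds what a sample can reveal.

**Lemma 3.** *Let $n\ge3$, and let the labels $z_1,\dots,z_n$ be independent with law $\mu$ on a finite set $\Omega$. Let $\mathbf B=(B_y)$ range over all tuples of subsets of $N$ indexed by a fixed set of size at most $n$, and write $\|\mathbf B\|=\sum_y|B_y|$. Suppose each function $\varphi_i^{\mathbf B}:\Omega\to[0,1]$ is determined by $i$, $\mathbf B$, and the labels of the products in $\mathbf B$, and has $\mu$-mean at most $\beta$. Then, with probability at least $1-3/n^2$, every $\mathbf B$ satisfies*
$$\sum_{i\in N}\varphi_i^{\mathbf B}(z_i)\le2\beta n+3(\|\mathbf B\|+1)\ln n .$$

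*Proof.* Fix $\mathbf B$ and condition on the labels of its products, which contribute at most $\|\mathbf B\|$. The other terms are independent. Since $e^x\le1+2x$ on $[0,1]$, their sum $X$ satisfies $\mathbb Ee^X\le e^{2\beta n}$. Thus $X>2\beta n+2(\|\mathbf B\|+1)\ln n$ with probability at most $n^{-2\|\mathbf B\|-2}$. Summing over $\mathbf B$ gives at most $n^{-2}(1+n^{-2})^{n^2}\le3/n^2$. $\square$

### 3.2. Small Consideration Sets

Suppose every consideration set has at most $d$ products. As in Aouad et al. (2018), offer each product independently with probability $1/d$. A customer then sees his top product alone with probability at least $1/(ed)$, so the expected revenue is at least $aU/(ed)$. This rule ignores the data, yet its guarantee is nearly optimal.

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that the following holds. For every mechanism $\sigma$ and every fixed $d\ge d_0$, $\mathrm{AO}(\sigma)$ is hard within $c\,a\,d/\ln^2d$ on instances whose consideration sets have size at most $d$. The ratio of the largest to the smallest revenue in these instances is bounded by a function of $d$.*

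The proof is in Section EC.1.1. Each customer considers a target and fewer than $d$ less profitable rivals. On yes inputs, some assortment offers the target alone to an $\Omega(1/\ln^2d)$ share of the weight. On no inputs, the seller can hardly favor targets over rivals by more than a constant factor. Lemma 2 then limits sales of targets to $O(1/d)$, whatever the mechanism.

### 3.3. Unrestricted Consideration Sets

**Theorem 2.** *Let $\epsilon>0$.*

*(a) For every mechanism $\sigma$, $\mathrm{AO}(\sigma)$ is hard within $n^{1/3-\epsilon}$.*

*(b) For every regular mechanism $\sigma$, $\mathrm{AO}(\sigma)$ is hard within $n^{1/2-\epsilon}$.*

The proof is in Section EC.1.2. The exponents differ because of decoys. Under a regular mechanism, products that sell poorly can be removed without hurting the others. Under a general mechanism, their presence may carry information about what to buy.

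## 4. The Role of the Choice Mechanism

### 4.1. The Easiest Mechanisms

Neither exponent in Theorem 2 can be raised, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3.**

*(a) For an equal mixture of a ranking and its reverse, a randomized polynomial-time algorithm earns at least $U/(4\sqrt n)$ in expectation.*

*(b) There is a mechanism with $a=1$ for which a randomized algorithm earns at least $U/n^{1/3+o(1)}$ in expectation. The mechanism and the algorithm both have polynomial-size circuits.*

*Both algorithms use only the order of the revenues.*

*Proof of (a).* The customer buys the available product with the smallest or the largest index, each with probability $1/2$. Any $m$ products contain at least $\sqrt m$ whose revenue order is monotone in the index (Erdős and Szekeres 1935). Since $\sqrt{m-\sqrt m}\le\sqrt m-1/2$, repeated removal partitions $N$ into at most $2\sqrt n$ monotone parts.

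Offer a uniformly random part. It contains a given customer's top product with probability at least $1/(2\sqrt n)$. That product then has the smallest or the largest index among those he sees, so he buys it with probability at least $1/2$. $\square$

Part (b) is proved in Section EC.2.1. Its mechanism is artificial: the customer decodes information about the revenues from the products he sees. It shows that regularity cannot be dropped from Theorem 2(b).

### 4.2. The Threshold for Each Regular Mechanism

The number $U$ is easy to compute and satisfies $\mathrm{OPT}\le U\le\gamma_n\mathrm{OPT}$. For regular mechanisms, no efficient estimate is substantially better.

**Theorem 4.** *For every regular $\sigma$ and every $\epsilon>0$, $\mathrm{AO}(\sigma)$ is hard within $\gamma_nn^{-\epsilon}$ under a reduction with polynomial advice depending only on $\sigma$ and $n$. Hence, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm estimates $\mathrm{OPT}$ within this factor.*

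The proof is in Section EC.2.2. The theorem reduces the complexity question to computing $\gamma_n$, which is often easy.

**Proposition 1.**

*(a) Every logit mechanism $\sigma_i(A)=v_i/(v_0+\sum_{j\in A}v_j)$ with $v_0\ge0$ has $\gamma_n\ge n/(1+\ln n)$.*

*(b) For every $\beta\in[1/2,1]$, some mixture of two rankings has $\gamma_n=\Theta(n^\beta)$.*

*Proof.* (a) Assume $v_1\ge\dots\ge v_n$. Use levels $t_i=i$ and types $(i,[i],1/n)$. For $i\in S$ we have $\sigma_i(S\cap[i])\le1/|S\cap[i]|$, so $W(S)\le(1+\ln n)/n$. Apply Lemma 1 with $M\to\infty$.

(b) Take two equally likely rankings that agree on $m=\lceil n^\beta\rceil$ products and are opposite on the rest. Number these $m$ products from most to least preferred, and use the types $(i,[i],1/m)$ for $i\le m$. At most one type buys its target, so $\gamma_n\ge m$. Conversely, partition $N$ into $m$ singletons and at most $2\sqrt n$ monotone parts. The proof of Theorem 3(a) gives $\gamma_n\le2(m+2\sqrt n)$. $\square$

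Part (a) includes the uniform mechanism. Its exponent, which Akchen and Mitrofanov (2023) left open, is therefore $1$. The simplest second stage is among the hardest.

## 5. Concluding Remarks

No choice of second stage satisfying Definition 1 makes assortment optimization tractable when the distribution of consideration sets is arbitrary. Good worst-case guarantees require restrictions on that distribution or on the revenues. The second stage still matters for large consideration sets: it can lower the exponent to $1/2$ if it is regular and to $1/3$ otherwise, and no further.

Some questions remain. Theorem 1 leaves a factor $\log^2d$, and its constants are too weak to say anything about $d=3$ or $4$. The upper bound that matches Theorem 4 concerns the optimal value. We do not know whether an assortment attaining it can be found efficiently for every regular mechanism.

## References

Akchen YC, Çakıroğlu K, Caro F, Feldman J (2026) Do you have my size in stock? Assortment and inventory optimization under the consider-fit-then-choose choice model. arXiv:2608.15172.

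Akchen YC, Mitrofanov D (2023) Consider or choose? The role and power of consideration sets. arXiv:2302.04354, revised February 2025.

Aouad A, Farias V, Levi R (2021) Assortment optimization under consider-then-choose choice models. *Management Sci.* 67(6).

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Oper. Res.* 66(6).

Austrin P, Khot S, Safra M (2011) Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory Comput.* 7.

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82(4).

Berman P, Schnitger G (1992) On the complexity of approximating the independent set problem. *Inform. Comput.* 96.

Borell C (1982) Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Dinur I, Khot S, Kindler G, Minzer D, Safra M (2018) Towards a proof of the 2-to-1 games conjecture? *Proc. STOC*.

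Dinur I, Mossel E, Regev O (2009) Conditional hardness for approximate coloring. *SIAM J. Comput.* 39(3).

Drucker A (2013) High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5(3).

Erdős P, Szekeres G (1935) A combinatorial problem in geometry. *Compositio Math.* 2.

Feldman J, Paul A, Topaloglu H (2019) Assortment optimization with small consideration sets. *Oper. Res.* 67(5).

Gallego G, Berbeglia G (2021) The limits of personalization in assortment optimization. arXiv:2109.14861.

Håstad J (1999) Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.* 182.

Hauser JR, Wernerfelt B (1990) An evaluation cost model of consideration sets. *J. Consumer Res.* 16(4).

Khot S, Minzer D, Safra M (2023) Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. Math.* 198(1).

Littlestone N, Warmuth M (1986) Relating data compression and learnability. Technical report, UC Santa Cruz.

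Mossel E (2010) Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19. arXiv:math/0703683.

Nelson E (1973) The free Markoff field. *J. Funct. Anal.* 12.

Newman I (1991) Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39(2).

Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? *Proc. STOC*.

Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* 3.

# Electronic Companion

## EC.1. Supplementary Proofs for Section 3

We use three published results. A *2-to-1 game* is a bipartite multigraph whose edges $e=(w,v)$ carry two-to-one maps $\pi_e:[2K]\to[K]$. An assignment $\chi$ satisfies $e$ if $\pi_e(\chi(v))=\chi(w)$. The *value* of the game is the largest fraction of edges that one assignment satisfies.

**Fact 1** (the 2-to-1 Games Theorem; Dinur et al. 2018, Khot et al. 2023). For every $\delta>0$ there is a $K$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

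For a function $f$ of independent coordinates $X_1,\dots,X_K$, let $\mathrm{Inf}_r(f)=\mathbb E\,\mathrm{Var}(f\mid X_s,\ s\ne r)$.

**Fact 2.** Let $(X_r,Y_r)_{r\le K}$ be independent copies of a pair with finite, full support and maximal correlation at most $\rho<1$. For every $\xi>0$ there is a $\tau>0$, independent of $K$, with the following property. If $f,g$ take values in $[0,1]$ and $\mathrm{Inf}_r(f)\le\tau$ for all $r$, then
$$(\mathbb Ef\,\mathbb Eg)^{1/(1-\rho)}-\xi\le\mathbb E[f(X)g(Y)]\le(\mathbb Ef\,\mathbb Eg)^{1/(1+\rho)}+\xi .$$

This is Theorem 1.14 and Proposition 1.15 of Mossel (2010), with the Gaussian probabilities there bounded by hypercontractivity (Nelson 1973) and its reverse (Borell 1982).

**Fact 3** (Håstad 1999, Zuckerman 2007). For every small $\delta>0$, given a graph on $\nu$ vertices with independence number $\alpha$, it is NP-hard to distinguish $\alpha\ge\nu^{1-\delta}$ from $\alpha\le\nu^\delta$.

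### EC.1.1. Proof of Theorem 1

Throughout, $d$ is a sufficiently large constant.

A *design* on a finite set $\Omega$ consists of a random *context* $y$ and two distributions $P_y,Q_y$ on $\Omega$. These will supply the labels of targets and rivals, respectively. Write $P_yh=\sum_zP_y(z)h(z)$. The design is *$(F,\eta)$-hiding* if
$$\mathbb E_y(P_yh-F\,Q_yh)^+\le\eta\qquad\text{for all }h:\Omega\to[0,1].$$
The product of an $(F,\eta)$-hiding design and an independent $(F',\eta')$-hiding design is $(FF',\eta+F\eta')$-hiding. To see this, write
$$P\otimes P'-FF'\,Q\otimes Q'=(P-FQ)\otimes P'+F\,Q\otimes(P'-F'Q').$$
In each term, condition on the context of the factor that is a probability distribution, and average $h$ over that factor.

**Step 1: A design on levels.** Identify $\{0,1\}^d$ with the levels $0,\dots,2^d-1$ in binary. The context is a uniform length $\ell\in\{0,\dots,d-1\}$ and a uniform prefix $s\in\{0,1\}^\ell$. Let $P_y$ and $Q_y$ be uniform on the strings beginning with $s1$ and $s0$, respectively. Every level in the support of $P_y$ exceeds every level in the support of $Q_y$. Also, $\mathbb E_yP_y\le2\cdot2^{-d}$ pointwise.

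**Claim EC.1.** *This design is $(2,3/d)$-hiding.*

*Proof.* Let $\Phi(x)=x\ln x$, $x=P_yh$, and $x'=Q_yh$. Put
$$\Delta_y=\tfrac12\Phi(x)+\tfrac12\Phi(x')-\Phi\big(\tfrac{x+x'}2\big)\ge0 .$$
If $x>2x'$, then $\Phi''\ge1/x$ on $(0,x]$ gives $\Delta_y\ge(x-x')^2/(8x)\ge(x-2x')/8$. The expectations of $\Delta_y$ at successive lengths telescope. Hence $\mathbb E_y\Delta_y=(\mathbb E\Phi(h)-\Phi(\mathbb Eh))/d\le1/(ed)$, and $8/e<3$. $\square$

**Step 2: A design from a game.** Let $p=1/\lceil4\ln^2d\rceil$. Let $X_1$ be a pair of independent bits, each equal to one with probability $p$, and put $s=\Pr[X_1\ne00]\le2p$. Define a bit $Y_1$ by $\Pr[Y_1=1\mid X_1]=1-1/d$ when $X_1\ne00$. When $X_1=00$, choose this conditional probability so that $Y_1$ is uniform.

The pair $(X_1,Y_1)$ has full support. Its squared maximal correlation is
$$\mathbb E\big[\mathbb E[2Y_1-1\mid X_1]^2\big]=(1-2/d)^2\frac{s}{1-s}\le4p .$$
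So Fact 2 applies with $\rho=1/\ln d$. Take $\xi=10^{-3}d^{-2}$, let $\tau$ be the resulting threshold, and take a game from Fact 1 with $\delta=\min\{\tau/d^2,1/(4d)\}$.

The labels are pairs $(v,x)$ with $x\in\{0,1\}^{2K}$. Under the law $\mu_0$, the vertex $v$ is the endpoint of a uniform edge and the bits of $x$ are independent and $p$-biased. The context is $y=(w,Y)$, where $w$ is the endpoint of a uniform edge and $Y$ is uniform in $\{0,1\}^K$. To sample from $P_y$:

1. Pick a uniform edge $e=(w,v)$ at $w$.
2. Independently for each $r$, draw the two bits of $x$ at $\pi_e^{-1}(r)$ from the law of $X_1$ given $Y_1=Y_r$.
3. Independently with probability $1/d$, replace each bit by a fresh $p$-biased bit.

The law $Q_y$ is the same with $Y$ replaced by its complement $\bar Y$. Note that $\mathbb E_yP_y=\mu_0$.

**Claim EC.2.**

*(a) If the value is at least $1-\delta$, some set $I$ of labels satisfies $P_y(I)\ge p$ and $Q_y(I)\le1/d$ with probability at least $1/4$ over $y$.*

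*(b) If the value is at most $\delta$, the design is $(480,3/d)$-hiding.*

*Proof.* (a) Let $\chi$ be an optimal assignment and $I=\{(v,x):x_{\chi(v)}=1\}$. With probability at least $1/2$, the fraction of violated edges at $w$ is at most $1/(2d)$. Independently, $Y_{\chi(w)}=1$ with probability $1/2$. When both hold,
$$P_y(I)\ge2p(1-1/d)^3\ge p,\qquad Q_y(I)\le\frac1{2d}+\frac{3p}d\le\frac1d .$$

(b) Fix $h$. Let $h_v(x)$ be the expectation of $h(v,\cdot)$ after the replacement step is applied to $x$. That step multiplies Fourier coefficients of degree $k$ by $(1-1/d)^k$. Therefore
$$\sum_j\mathrm{Inf}_j(h_v)\le\max_k k(1-1/d)^{2k}\le d .$$
For $X=(X_1,\dots,X_K)$, let $f_w(X)$ be the average, over edges $e=(w,v)$, of $h_v$ at the string with $X_r$ in the positions $\pi_e^{-1}(r)$. With $H(Y)=\mathbb E[f_w(X)\mid Y]$, we have $P_yh=H(Y)$ and $Q_yh=H(\bar Y)$.

Call $w$ *influential* if $\mathrm{Inf}_r(f_w)>\tau$ for some $r$. Influence is convex, and the influence of a pair of bits is at most the sum of their influences. Hence for such $w$ and $r$,
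$$\mathbb E_{e=(w,v)}\sum_{j\in\pi_e^{-1}(r)}\mathrm{Inf}_j(h_v)>\tau .$$
Assign this $r$ to $w$, and assign each $j$ to $v$ with probability at least $\mathrm{Inf}_j(h_v)/d$. The expected fraction of satisfied edges is at least $\Pr[w\text{ influential}]\cdot\tau/d$. It follows that $\Pr[w\text{ influential}]\le1/d$.

Now fix a noninfluential $w$ and put $m=\mathbb Ef_w$. If $m\le1/d$, then $\mathbb E_Y(P_yh-480\,Q_yh)^+\le m\le1/d$. Otherwise, let $\mathcal E$ be any event determined by $Y$ with probability $m'\ge1/d$. Since $mm'\ge d^{-2}$ and $\rho=1/\ln d\le1/2$, Fact 2 gives
$$\frac{mm'}{60}<(e^{-4}-10^{-3})\,mm'\le\mathbb E[H\,\mathbb I_{\mathcal E}]\le(e^2+10^{-3})\,mm'<8mm' .$$
So each of the events $\{H\ge8m\}$ and $\{H\le m/60\}$ has probability less than $1/d$. Thus $H(Y)\le480\,H(\bar Y)$ except with probability $2/d$. Adding the influential vertices proves the claim. $\square$

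**Step 3: The instance.** Take the product of the two designs. Let $\mathcal Y$ be its set of contexts, and let $\mu$ be the product of the uniform law on levels and $\mu_0$. Then $\mathbb E_yP_y\le2\mu$. On no inputs, the product design is $(F,\eta)$-hiding with $F=960$ and $\eta=9/d$.

Let $n$ be a sufficiently large polynomial in the size of the game. Give the products independent labels $z_i\sim\mu$, which also determine their levels. With probability $1-o(1)$, each label $z$ occurs between $n\mu(z)/2$ and $2n\mu(z)$ times. Assume this holds, and define
$$p_y(i)=\frac{P_y(z_i)}{n\mu(z_i)},\qquad q_y(i)=\frac d8\cdot\frac{Q_y(z_i)}{n\mu(z_i)}\le1 .$$
Then $\sum_ip_y(i)\le2$ and $\sum_iq_y(i)\le d/4$.

Let $R_y$ contain each $j$ independently with probability $q_y(j)$. For every $y$, $i$, and $R$ with $|R|<d$, create the type
$$\big(i,\ R+i,\ \Pr[y]\;p_y(i)\,\Pr[R_y=R]\big)$$
if its weight is positive. Its target has the highest level by Step 1. There are at most $|\mathcal Y|\,(n+1)^d$ types, with total weight at most $2$. Apply Lemma 1 with $M=d$.

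**Step 4: Yes inputs.** Offer the set $S$ of products whose game label lies in $I$. With probability at least $1/4$ over $y$, we have $\sum_{i\in S}p_y(i)\ge p/2$ and $\mathbb E|R_y\cap S|\le1/4$. Also $\Pr[|R_y|\ge d]\le1/4$. For such $y$, with probability at least $1/2$ the set $R_y$ misses $S$ and has size less than $d$. Hence $W(S)\ge ap/16$.

**Step 5: No inputs.** For a tuple $\mathbf B=(B_y)_{y\in\mathcal Y}$, put $g_y(i)=\sigma_i(B_y+i)$ and
$$\varphi_i^{\mathbf B}(z)=\frac{\big(\mathbb E_y\big[g_y(i)\,(P_y(z)-FQ_y(z))\big]\big)^+}{2\mu(z)}\in[0,1].$$
If $h$ is the indicator of the set where $\varphi_i^{\mathbf B}>0$, the $\mu$-mean of $\varphi_i^{\mathbf B}$ equals
$$\tfrac12\,\mathbb E_y\big[g_y(i)(P_yh-FQ_yh)\big]\le\eta/2 .$$
So with probability $1-o(1)$, the conclusion of Lemma 3 holds with $\beta=\eta/2$.

Fix such labels and any $S$. Take $B_y=R_y\cap S$, so that $\mathbb E\|\mathbf B\|\le d|\mathcal Y|$. Dropping the restriction $|R|<d$ gives
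$$W(S)\le\mathbb E_{\mathbf B}\,\mathbb E_y\sum_{i\in S}p_y(i)g_y(i).$$
Lemma 2 gives $\mathbb E_{\mathbf B}\sum_{i\in S}q_y(i)g_y(i)\le1$ for each $y$. Adding and subtracting $8F/d$ times this sum, we obtain
$$W(S)\le\frac{8F}d+\frac2n\,\mathbb E_{\mathbf B}\sum_{i\in N}\varphi_i^{\mathbf B}(z_i)\le\frac{8F}d+2\eta+\frac{6(d|\mathcal Y|+1)\ln n}{n}.$$
Thus $Z\cdot\mathrm{OPT}<8000/d$ on no inputs, while $Z\cdot\mathrm{OPT}\ge ap/16$ on yes inputs. The ratio is $\Omega(ad/\ln^2d)$. $\square$

### EC.1.2. Proof of Theorem 2

Let $G$ be a graph on $[\nu]$ from Fact 3, and write $v\sim y$ for adjacency. Give each product an independent uniform label $z_i\in[\nu]$, which is also its level. Put
$$\Gamma(y)=\{j\in N:z_j<y,\ z_j\sim y\}.$$
A *$q$-sample* of a set contains each member independently with probability $q$.

**Claim EC.3.** *Fix $q\in(0,1]$ and functions $\psi_i(A)\in[0,1]$ with $\sum_{i\in A}\psi_i(A)\le\kappa$. With probability at least $1-3/n^2$ over the labels, every $S$ satisfies*
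$$\sum_{i\in S}\mathbb E\,\psi_i\big((B\cap\Gamma(z_i))+i\big)\le\frac{\kappa\nu}q+\frac{2n\alpha}\nu+3(q|S|+1)\ln n,$$
*where $B$ is a $q$-sample of $S$.*

*Proof.* For $B\subseteq N$, put $g_y(i)=\psi_i((B\cap\Gamma(y))+i)$ and
$$\varphi_i^B(v)=\Big(g_v(i)-\sum_{y>v,\ y\sim v}g_y(i)\Big)^+ .$$
These functions depend on the labels only through those of the products in $B$.

For $\theta\in[0,1]$, let $I_\theta$ consist of the vertices $v$ with $g_v(i)>\theta$ and with $g_y(i)\le\theta$ for all neighbors $y>v$. This is an independent set, and $\varphi_i^B(v)\le\int_0^1\mathbb I[v\in I_\theta]\,d\theta$. Hence $\varphi_i^B$ has mean at most $\alpha/\nu$, and Lemma 3 applies.

For each $y$, Lemma 2 gives $\sum_{i\in S\cap\Gamma(y)}\mathbb Eg_y(i)\le\kappa/q$. Summing over $y$ yields
$$\sum_{i\in S}\mathbb Eg_{z_i}(i)\le\frac{\kappa\nu}{q}+\mathbb E\sum_{i\in N}\varphi_i^B(z_i).$$
The claim follows from Lemma 3 and $\mathbb E|B|=q|S|$. $\square$

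*Construction for (a).* Let $n=\nu^3$ and $q=1/\nu$. Draw $n^4$ independent $q$-samples $R$ of $N$. For each of them and each $i$, create the type $(i,(R\cap\Gamma(z_i))+i,n^{-5})$.

Given the labels, Hoeffding's inequality shows that no $W(S)$ exceeds its expectation by $1/n$, except with probability $2^ne^{-2n^2}$. Claim EC.3 with $\psi=\sigma$ bounds $n$ times that expectation. So with probability $1-o(1)$,
$$\max_SW(S)=O\big((\alpha+\ln n)/\nu\big).$$

*Construction for (b).* Let $n=\nu^2$, and create the types $(i,C_i,1/n)$ with $C_i=\Gamma(z_i)+i$. For each $\theta=2^{-t}$ with $0\le t\le\lceil\log_2n\rceil$, apply Claim EC.3 with
$$\psi_i(A)=\mathbb I[\sigma_i(A)\ge\theta],\qquad\kappa=1/\theta,\qquad q=1/(6\ln n).$$
With probability $1-o(1)$, all these conclusions hold.

Given $S$, let $S_\theta=\{i\in S:\sigma_i(C_i\cap S)\ge\theta\}$. By regularity, every term on the left side of the claim for $S_\theta$ equals one. Therefore
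$$|S_\theta|\le\frac{6\nu\ln n}\theta+2\nu\alpha+\frac{|S_\theta|}2+3\ln n .$$
Since $nW(S)\le1+\sum_\theta2\theta|S_\theta|$, we obtain
$$\max_SW(S)=O\big((\alpha+\ln n)\ln n/\nu\big).\tag{EC.1}$$

*Conclusion.* In either construction, offer the products whose labels lie in a maximum independent set. Each offered target is then seen alone, so $W\ge a\alpha/(2\nu)$ with probability $1-o(1)$. Lemma 1 with $M=n$ and Fact 3 give a gap of $\Omega(\nu^{1-2\delta}/\ln^2n)$. Taking $\delta$ small proves both parts. $\square$

Taking $G$ complete in (EC.1) also shows that every regular mechanism has
$$\gamma_n=\Omega(\sqrt n/\ln^2n).\tag{EC.2}$$
When $n$ is not a square, use only $\lfloor\sqrt n\rfloor^2$ of the products.

## EC.2. Supplementary Proofs for Section 4

### EC.2.1. Proof of Theorem 3(b)

Assume $n$ is large, and put $D=n^{2/3}$ and $k=\lceil5\log_2n\rceil$. We first let the seller and the customer share a random seed.

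A *protocol* consists of two rules. The seller chooses $S$ from the seed and the revenue order. The customer chooses a member of $A=C\cap S$ from the seed and $A$ alone. Whenever a rule below names no unique product, he takes the first member of $A$. The protocol *succeeds* if he chooses the top product $i$ of $C$.

**Step 1: A protocol for $|C|>D$.** The seed contains a uniform set $T\subseteq N$ of size $\lfloor D/(4\lceil\log_2n\rceil)\rfloor$. The revenue ranks of its members form a string $x\in\mathbb F_2^m$ with $m\le D/4$. The seed also contains independent uniform $g_j\in\mathbb F_2^m$ and $c_j\in\mathbb F_2$ for each product $j$.

The seller offers $S=\{j:\langle g_j,x\rangle=c_j\}$. The customer solves the equations of the products in $A$ for $x$, and picks the highest-ranked member of $A\cap T$.

The set $S$ is uniform and independent of $T$ and the $g_j$. With probability $1/2-o(1)$, we have $i\in A$ and $|A|\ge D/3$. The vectors $(g_j)_{j\in A}$ then span $\mathbb F_2^m$, except with probability $2^{m-D/3}=o(1)$. Independently, $i\in T$ with probability $|T|/n$. So the protocol succeeds with probability $\Omega(n^{-1/3}/\log n)$.

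**Step 2: A protocol for $|C|\le D$.** Let $L=\lceil\sqrt{\log_2n}\,\rceil$, $b=2^L$, and $p=1/(5\sqrt{bD})$. Place the products, in increasing revenue order, at the first $n$ leaves of the complete $b$-ary tree of depth $L$. The tree has $b^L\le n^2$ leaves. The seed has three independent parts:

- a uniform depth $\ell\in\{0,\dots,L\}$;
- a mark on each node, placed independently with probability $1/k$;
- for each product $j$, node $v$ of depth $\ell$, and $f\in\{0,1\}$, a *link* from $j$ to $(v,f)$, present independently with probability $p$.

The *address* of $j$ is the pair $(v,f)$, where $v$ is the depth-$\ell$ node on its path, and $f=1$ exactly when all deeper nodes on that path are marked. The seller offers the products that are linked to their own addresses.

The customer calls a depth-$\ell$ node $v$ *lit* if some member of $A$ is linked to $(v,0)$ or $(v,1)$. He finds the rightmost node of depth $\ell-1$ with at least $k$ lit children, and lets $v^*$ be its rightmost lit child. If $\ell=0$, he lets $v^*$ be the root. He picks the member of $A$ linked to $(v^*,1)$.

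We bound the success probability through four successive events.

*(i) The sample.* Given $\ell$ and the marks, $A$ is a $p$-sample of $C$. It is therefore independent of them. With probability at least $p/2$, we have $i\in A$ and $|A|\le1+2pD\le3pD$. Fix such an $A$. Call a node *occupied* if it lies on the path of a member of $A$, and let $u_0,\dots,u_L$ be the path of $i$.

*(ii) The depth.* Let $\ell^*$ be the largest $t\ge1$ such that $u_{t-1}$ has at least $k$ occupied children, or $0$ if there is none. With probability $1/(L+1)$, we have $\ell=\ell^*$.

*(iii) The marks.* Each of $u_\ell,\dots,u_{L-1}$ now has fewer than $k$ occupied children. So with probability at least $(ek)^{-L}$, the nodes $u_{\ell+1},\dots,u_L$ are marked and their occupied siblings are not. Then $i$ is the only member of $A$ with address $(u_\ell,1)$.

*(iv) The other links.* Call a link *spurious* if it joins a member of $A$ to a pair other than its address. Given everything above, these links are still independent. Note that $2b|A|p\le6bDp^2<1/4$. So with probability at least $3/4$, no spurious link reaches $u_\ell$ or one of its siblings.

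A node of depth $\ell-1$ to the right of $u_{\ell-1}$ is unoccupied, because $i$ is the top product. It has at least $k$ lit children with probability at most $(2b|A|p)^k\le4^{-k}$. There are at most $n^2$ such nodes. Hence, with probability at least $1/2$, neither kind of error occurs.

In that case, the lit children of $u_{\ell-1}$ are exactly its occupied children. There are at least $k$ of them, and the rightmost is $u_\ell$. So $v^*=u_\ell$, which also holds when $\ell=0$. The only member of $A$ linked to $(u_\ell,1)$ is $i$. The success probability is therefore at least
$$\frac{p}{4(L+1)(ek)^L}=n^{-1/3-o(1)}.$$

**Step 3: Removing the seed.** Let the seed select one of the two protocols by a fair coin. The combined protocol succeeds with probability at least some $\zeta=n^{-1/3-o(1)}$, for every order and every nonempty $C$.

Draw $J=n^3$ independent pairs $(\omega_s,H_s)$, each consisting of a seed and an independent uniform subset of $N$. Call $s$ *good* for an order and a set $C$ if $H_s$ contains the top product of $C$ and the protocol with seed $\omega_s$ succeeds on $C\cap H_s$. Each $s$ is good with probability at least $\zeta/2$. Consider two properties:

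- For every order and every nonempty $C$, at least $\zeta J/4$ indices are good. By the Chernoff bound, this fails with probability at most $n!\,2^ne^{-\zeta J/16}=o(1)$.
- No $k$ products lie together in $k$ of the sets $H_s$. This fails with probability at most $(nJ)^k2^{-k^2}=o(1)$.

Fix pairs with both properties, and define the mechanism on a nonempty set $A$ as follows. If $|A|<k$, or if no $H_s$ contains $A$, choose uniformly from $A$. Otherwise, pick uniformly among the fewer than $k$ indices $s$ with $A\subseteq H_s$, and apply the customer's rule with seed $\omega_s$. This mechanism depends only on $A$ and always buys.

The seller picks $s$ uniformly and offers the intersection of $H_s$ with her assortment for the seed $\omega_s$. If $s$ is good for $C$, the top product is bought with probability at least $1/k$. The expected revenue is thus at least $\zeta U/(4k)=U/n^{1/3+o(1)}$. The fixed pairs have polynomial total length, and given them all the rules run in polynomial time. $\square$

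### EC.2.2. Proof of Theorem 4

Assume $\epsilon<1/2$, and put $\delta=\epsilon/16$, $m=\lceil4/\epsilon\rceil$, and $L=4m$. Let $G$ be a graph on $[\nu]$ from Fact 3, and let $n=\nu^m$.

**Step 1: The advice.** Take an instance with $U/\mathrm{OPT}\ge\gamma_n/2$. Rename the products in increasing revenue order and set $t_i=i$. Turn each nonempty $C$ in the support of $\lambda$ into a type with target $\max C$ and weight $\lambda_Cr_{\max C}/U$. These weights sum to one, and the resulting objective is at most $\mathrm{Rev}(S)/U\le2/\gamma_n$.

Replace this list by $n^4$ independent draws from it, each of weight $n^{-4}$. By Hoeffding's inequality and a union bound, some outcome satisfies
$$W(S)\le\frac2{\gamma_n}+\frac1n\le w:=\frac3{a\gamma_n}\qquad\text{for all }S.\tag{EC.3}$$
The renaming and this list are the advice.

Let $u_i$ be the total weight of the types with target $i$. Taking $S=\{i\}$ in (EC.3) gives $u_i\le w/a$. Define
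$$f_i(X)=\sum_{\text{types }(i,C,u)}u\,\sigma_i\big((C\cap X)+i\big),$$
so that $W(S)=\sum_{i\in S}f_i(S)$. The function $f_i$ depends only on $X\cap[i-1]$. By regularity, it is nonincreasing in $X$.

**Step 2: The instance.** Give each product $i$ independent uniform labels $z_{i1},\dots,z_{iL}\in[\nu]$. Let
$$\Gamma_i=\{j:z_{jk}\sim z_{ik}\text{ for some }k\}.$$
Replace each type $(i,C,u)$ by $(i,(C\cap\Gamma_i)+i,u)$. The new objective is
$$W'(S)=\sum_{i\in S}f_i(S\cap\Gamma_i).$$

**Step 3: Yes inputs.** Let $S$ consist of the products whose labels all lie in a fixed maximum independent set. Each product belongs to $S$ independently, with probability $c\ge\nu^{-\delta L}=n^{-4\delta}$. For $i\in S$ we have $S\cap\Gamma_i=\emptyset$, so $W'(S)\ge a\sum_{i\in S}u_i$.

This sum has mean $c$ and variance at most $cw/a$. By Chebyshev's inequality and (EC.2), it is below $c/2$ with probability at most $4w/(ac)=o(1)$. Otherwise $W'(S)\ge an^{-4\delta}/2$.

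**Step 4: No inputs.** For $S\subseteq N$, write $S_{k,v}=\{j\in S:z_{jk}=v\}$. Call $i\in S$ *exceptional in $S$* if, for every $k$, the label $z_{ik}$ belongs to
$$I_{ik}=\{v:\ f_i(S_{k,v})<f_i(S_{k,v'})\text{ for all }v'\sim v\}.$$
The set $I_{ik}$ is independent in $G$, since two adjacent vertices cannot both be strict local minima. For fixed $S$, it is determined by the labels of the products before $i$.

Reveal the labels in increasing order of products. Given the past, each $i\in S$ is exceptional with probability at most $(\alpha/\nu)^L\le n^{-3}$. So at least half of $S$ is exceptional with probability at most $2^{|S|}n^{-3|S|/2}$. The sum of this bound over nonempty $S$ is at most $\sum_{s\ge1}(2/\sqrt n)^s=o(1)$. We may therefore assume that in every nonempty $S$, fewer than half of the products are exceptional.

Fix $S$, and let $S'$ be its set of exceptional products. If $i\in S\setminus S'$, there are $k$ and $v'\sim z_{ik}$ with $f_i(S_{k,v'})\le f_i(S_{k,z_{ik}})$. Since $S_{k,v'}\subseteq S\cap\Gamma_i$, monotonicity gives
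$$f_i(S\cap\Gamma_i)\le f_i(S_{k,z_{ik}}).$$
If $i\in S'$, monotonicity gives $f_i(S\cap\Gamma_i)\le f_i(S'\cap\Gamma_i)$. Summing over $i$ and using (EC.3),
$$W'(S)\le\sum_{k=1}^L\sum_{v=1}^\nu W(S_{k,v})+W'(S')\le L\nu w+W'(S').$$
Since $|S'|<|S|/2$, iteration gives $W'(S)\le L\nu w(1+\log_2n)$.

**Step 5: The gap.** Apply Lemma 1 with $M=n$, whose error is $1/n\le w$. The ratio between the bounds for yes and no inputs is at least
$$\frac{an^{-4\delta}}{2L\nu w(2+\log_2n)}=\Omega\!\left(\frac{\gamma_n\,n^{-\epsilon/2}}{\log n}\right),$$
which exceeds $\gamma_nn^{-\epsilon}$ for large $n$. $\square$
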